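# Optimal multi-cut stochastic approximation for problems with an arbitrary composite term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of $\mathbb E[F(x,\xi)]+h(x)$, where $F(\cdot,\xi)$ is convex and Lipschitz and $h$ is any closed function with bounded domain, such as the indicator of a mixed-integer set. The complexity of this problem is governed by the number of cuts that $h$ forces on a cutting-plane model. If $k$ cuts always suffice to certify optimality, a one-pass stochastic approximation method that stores $2k$ cuts and evaluates each sample at no more than $k$ points retains the rate $\tilde{\mathcal O}(1/\sqrt N)$. For general $h$, we introduce a scale-sensitive cut number $k_\delta$. With $T$ oracle calls, a multi-cut method attains, up to logarithms of $T$, the error $\delta$ that balances $\delta=MD\sqrt{k_\delta/T}$, where $M$ is the Lipschitz constant and $D$ the radius of the domain. For every $h$, this is optimal up to logarithms among all randomized methods once enough continuous variables are present. No constant depends on the dimension.

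**Keywords.** stochastic approximation, multi-cut method, nonconvex composite term, mixed-integer stochastic programming, oracle complexity.

**AMS subject classifications.** 68Q25, 90C11, 90C15, 90C26, 90C60.

## 1 Introduction

The subject of this paper is the problem
$$\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\mathbb R^n\},\qquad f(x)=\mathbb E[F(x,\xi)].\tag{1}$$
The function $F(\cdot,\xi)$ is convex, its Lipschitz constant has second moment at most $M^2$, and it is accessed through a first-order oracle. The function $h$ is known and closed, and its domain lies in a ball of radius $D$. *It need not be convex.* Our aim is to determine, for each $h$, how well a global minimum of (1) can be approximated with $T$ oracle calls, and to attain that accuracy by stochastic approximation (SA).

Two-stage stochastic programs are the main source of such problems. There $F$ is the recourse cost, an oracle call is a second-stage solve, and $h$ describes the first stage. Integer variables, fixed charges and economies of scale all make $h$ nonconvex.

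For convex $h$, many SA methods minimize the sum of $h$, a quadratic prox term and a single averaged linearization of $F$. Liang, Monteiro and Zhang [18] replace that linearization by the maximum of several averaged ones and control the resulting bias. Their bound is nearly optimal, but it is smallest when the model has one cut. This leaves open what additional cuts make possible and how many are needed. We answer both questions by allowing $h$ to be arbitrary.

**Literature Review.** When $h$ is convex, single-cut methods attain the dimension-free rate $MD/\sqrt T$ [17, 21, 23, 24], which is optimal [22]. Nonconvex first stages are usually handled by sample average approximation [16], which stores the whole sample, as stochastic decomposition [13] does. Bertsimas and Li [6] generate cuts from subsamples. Cheng, Zheng, Molinaro and Basu [9] obtain tight, dimension-dependent sample sizes for Lipschitz losses with integer variables. They assume complete access to every sampled function and do not count oracle calls.

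For deterministic problems with $p$ integer and $d$ continuous variables, the centerpoint method of Basu and Oertel [5] uses $\mathcal O(2^pd(p+d))$ exact calls, up to a logarithm. Basu, Jiang, Kerger and Molinaro [4] show that integer variables multiply deterministic lower bounds by $2^{p-1}$. The mirror descent scheme of [2] relies on a separate improvement oracle. Optimality certificates of size $2^p$ appear in [3] and rest on Doignon's theorem [10]. Helly-type numbers also control proper online classification [12]. We know of no earlier dimension-free SA method for general mixed-integer $h$, and of no rate that is tight for every $h$.

**Contributions.** Call $y_1,\dots,y_k\in\operatorname{dom}h$ *$\delta$-separated* if some convex $M$-Lipschitz function $\psi$ satisfies
$$\psi+h\ge0,\qquad \psi\Big(\frac{y_i+y_j}2\Big)+\frac{h(y_i)+h(y_j)}2\le-\delta\quad(i\ne j).\tag{2}$$
A cutting-plane model of $\psi$ that proves $\min(\psi+h)>-\delta$ then needs a separate cut for each point. Let $k_\delta$ be the largest number of $\delta$-separated points, and set
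$$\delta_T:=\inf\big\{\delta>0:\ MD\sqrt{k_\delta/T}\le\delta\big\}.\tag{3}$$

Our main result, Theorem 4.1, shows that a one-pass multi-cut method reaches error $\mathcal O(\delta_T\log^2T)$ with $T$ calls, for every $h$. The bound is unchanged when any number of continuous variables is added. With $9T$ such variables, every randomized method has error $\Omega(\delta_T/\log T)$, again for every $h$.

Theorem 3.1 treats the case in which $k$ cuts always certify optimality exactly. The method then keeps a model of fixed size and uses each sample at no more than $k$ feasible points. It is dual averaging when $k=1$, and it covers $p$ integer variables with $k=2^p$.

Both results use a prox subproblem whose unknown is a distribution. Its prox term is built from Gaussian-smoothed relative entropy, which Lugosi and Neu [19] used for generalization bounds. We combine several smoothing scales, in the spirit of chaining [1]. That maxima of few linear functions have small dimension-free complexity is known in statistical learning [11]. Our bounds count samples and oracle calls, and not the work of solving subproblems.

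**Organization of the paper.** Section 2 gives the assumptions and a framework shared by both methods. Section 3 presents the $k$-cut method, and Section 4 proves the main theorem. The bound for the framework is proved in Section 5. Section 6 lists open questions, and Appendix A records standard inequalities.

### 1.1 Basic definitions and notation

Norms are Euclidean and $\log$ is the natural logarithm. A *cut* of a convex function $\psi:\mathbb R^n\to\mathbb R$ is an affine function $a\le\psi$. We write $\iota_X$ for the indicator function of $X$, $\mu[g]$ for $\int g\,d\mu$, and $\mathbf 1_u$ for the point mass at $u$. Relative entropy is denoted by $\mathrm{KL}$. The law $N(0,r^2I)$ is $\gamma_r$, and $P_rg(u):=\mathbb E[g(u+r\zeta)]$ with $\zeta$ standard Gaussian. All selections made by a method are taken to be measurable.

## 2 A Distributional Cutting Plane Framework

We state the assumptions, explain why the usual prox subproblem must be changed, and then describe the framework.

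### 2.1 Assumptions on the problem

- **(A1)** $h$ is proper and lower semicontinuous, and $\operatorname{dom}h\subseteq B:=\{x:\|x\|\le D\}$.
- **(A2)** $F(\cdot,\xi):\mathbb R^n\to\mathbb R$ is convex and $F(x,\cdot)$ is integrable. Independent samples of $\xi$ can be drawn. One oracle call at a point $x$ and a drawn sample $\xi$ returns $F(x,\xi)$ and $s(x,\xi)\in\partial F(x,\xi)$.
- **(A3)** $F(\cdot,\xi)$ is $M(\xi)$-Lipschitz, and $\mathbb E[M(\xi)^2]\le M^2$.

By (A1), $h$ is bounded below, and $\psi+h$ attains its minimum for every continuous $\psi$. Condition (A3) is somewhat stronger than the pointwise moment bound of [18].

Let $\ell(u,x;\xi):=F(x,\xi)+\langle s(x,\xi),u-x\rangle$. For a finitely supported distribution $\nu$, define
$$f_\nu(u):=\mathbb E\Big[\max_{x\in\operatorname{supp}\nu}\ell(u,x;\xi)\Big].$$
The function $f_\nu$ is convex, lies below $f$, and equals $f$ on $\operatorname{supp}\nu$.

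### 2.2 Motivation

Take $h=\iota_{\{-1,1\}}$ and $f(x)=|x|$. Then $\phi_*=1$, but no single cut gives a lower bound above $0$. Nonconvex terms therefore require several cuts, which creates two difficulties.

The first is the one identified in [18]: a maximum of cuts from different samples is biased upward. We take maxima only over cuts from the *same* sample and then add across samples. The model consequently never exceeds the sum of the sampled functions.

The second is that a prox point over a nonconvex set is unstable. An arbitrarily small change in the model can move it to a distant point. We therefore let the subproblem return a distribution. Its prox term is chosen so that the distribution is stable when a maximum of few cuts is added to the model.

### 2.3 D-CP framework

Fix a sample size $N$ and a number $K$ of calls per sample. Set
$$J=1+\big\lceil\tfrac12\log_2N\big\rceil,\quad r_i=2^{i-J}D,\quad\Lambda=1+\log K,\quad\lambda=\frac{D}{M\sqrt{2NJ(J+1)\Lambda}}.\tag{4}$$
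Let $\mathcal P$ be the set of Borel probability measures on $B$. For $\mu,\mu'\in\mathcal P$, define
$$\mathcal R(\mu):=\frac1{J+1}\Big(\tfrac12\mu[\|\cdot\|^2]+\sum_{i=1}^Jr_i^2\,\mathrm{KL}(\mu*\gamma_{r_i}\,\|\,\gamma_{r_i})\Big),$$
$$\mathcal D(\mu',\mu):=\frac1{J+1}\sum_{i=1}^Jr_i^2\,\mathrm{KL}(\mu'*\gamma_{r_i}\,\|\,\mu*\gamma_{r_i}).$$
We have $\mathcal R\ge0$ and $\mathcal R(\mathbf 1_u)=\|u\|^2/2$, so $\mathcal R$ extends the usual prox term. The next lemma shows that its derivative is a convex function of the point.

**Lemma 2.1.** *For each $\mu\in\mathcal P$ there is a strictly convex $\rho_\mu:\mathbb R^n\to\mathbb R$ with the following properties.*

*a) For all $\mu'\in\mathcal P$,*
$$\mathcal R(\mu')=\mu'[\rho_\mu]+\mathcal D(\mu',\mu).\tag{5}$$

*b) Let $g$ be proper and lower semicontinuous with $\operatorname{dom}g\subseteq B$. Then $\mu'\mapsto\mu'[g]+\mathcal R(\mu')/\lambda$ has a minimizer $\mu\in\mathcal P$. If $V$ is the minimum, then $g+\rho_\mu/\lambda\ge V$ everywhere, with equality $\mu$-almost everywhere.*

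*Proof.* a) The logarithm of the density of $\mu*\gamma_{r_i}$ with respect to $\gamma_{r_i}$ is
$$q_i(w)=\log\int\exp\Big(\frac{2\langle w,x\rangle-\|x\|^2}{2r_i^2}\Big)\,d\mu(x),$$
which is convex and Lipschitz. Hence
$$\rho_\mu:=\frac1{J+1}\Big(\tfrac12\|\cdot\|^2+\sum_{i=1}^Jr_i^2P_{r_i}q_i\Big)$$
is finite and strictly convex. Identity (5) follows from
$$\mathrm{KL}(\mu'*\gamma_{r_i}\|\gamma_{r_i})=\mu'[P_{r_i}q_i]+\mathrm{KL}(\mu'*\gamma_{r_i}\|\mu*\gamma_{r_i}).$$

b) The set $\mathcal P$ is weakly compact and the objective is weakly lower semicontinuous, so a minimizer $\mu$ exists. By (5), $V=\mu[g+\rho_\mu/\lambda]$.

Fix $u\in\operatorname{dom}g$ and let $\mu^t=(1-t)\mu+t\mathbf 1_u$. Relative entropy is at most the $\chi^2$-divergence, which is convex in its second argument. Therefore
$$\mathrm{KL}(\mu^t*\gamma_r\|\mu*\gamma_r)\le t^2\chi^2(\mathbf 1_u*\gamma_r\|\mu*\gamma_r)\le t^2e^{4D^2/r^2}.$$
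Optimality of $\mu$ and (5) give $V\le(1-t)V+t(g+\rho_\mu/\lambda)(u)+\mathcal O(t^2)$. Letting $t\downarrow0$ proves the inequality. Since the $\mu$-average of $g+\rho_\mu/\lambda$ is $V$, equality holds almost everywhere. ∎

**Algorithm 1 (D-CP framework).** Input: $N$, $K$ and $\varepsilon\ge0$. Set $S_0=0$. For $j=1,\dots,N$:

1. Let $\mu_j$ attain
$$V_j:=\min_{\mu\in\mathcal P}\big\{\mu[S_{j-1}+jh]+\mathcal R(\mu)/\lambda\big\}.\tag{6}$$
2. Choose a finite convex function $S_{j-1}^-\le S_{j-1}$ such that
$$S_{j-1}^-+jh+\rho_{\mu_j}/\lambda\ge V_j.\tag{7}$$
3. Choose a distribution $\nu_j$ on at most $K$ points of $\operatorname{dom}h$ such that
$$\nu_j[\phi]\le\mu_j[f_{\nu_j}+h]+\varepsilon.\tag{8}$$
4. Draw a fresh sample $\xi_j$ and set
$$G_j=\max_{x\in\operatorname{supp}\nu_j}\ell(\cdot,x;\xi_j),\qquad S_j=S_{j-1}^-+G_j.$$
Discard $\xi_j$.

Output: a point $\bar x$ drawn from $\frac1N\sum_j\nu_j$, and the number $\underline\phi=\min(S_N/N+h)$.

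By Lemma 2.1(b), the choice $S_{j-1}^-=S_{j-1}$ is always allowed. Condition (8) involves the unknown $F$, but both of our methods enforce it without knowing $F$. Since $S_j\le\sum_{i\le j}F(\cdot,\xi_i)$, the model $S_j/j$ underestimates $f$ in expectation. In particular, $\mathbb E[\underline\phi]\le\phi_*$.

The following bound is proved in Section 5.

**Proposition 2.2.** *Every instance of D-CP satisfies*
$$\mathbb E[\phi(\bar x)]-\phi_*\le\mathbb E[\phi(\bar x)-\underline\phi]\le(J+2)MD\sqrt{\frac{2(1+\log K)}N}+\varepsilon.\tag{9}$$

## 3 The $k$-cut Method

The *cut number* $k(h)$ is the least $k$ such that every convex $\psi:\mathbb R^n\to\mathbb R$ has cuts $a_1,\dots,a_k$ with
$$\min\big(\max_ia_i+h\big)=\min(\psi+h).\tag{10}$$
If no such $k$ exists, we set $k(h)=\infty$. This section treats finite cut numbers.

**Algorithm 2 ($k$-cut method).** Run D-CP with $K=k$ and $\varepsilon=0$. In step 2, take $S_{j-1}^-$ to be a maximum of $k$ convex combinations of the affine pieces of $S_{j-1}$ that satisfies (7). In step 3, take $\nu_j=\mu_j$.

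**Theorem 3.1.** *If $k(h)\le k$, then the $k$-cut method is well defined. It evaluates each sample at no more than $k$ points, all feasible, and its model is described by at most $2k$ affine functions. Moreover,*
$$\mathbb E[\phi(\bar x)]-\phi_*\le\mathbb E[\phi(\bar x)-\underline\phi]\le\big(4+\tfrac12\log_2N\big)MD\sqrt{\frac{2(1+\log k)}N}.\tag{11}$$
*If $h=h_0+\iota_{\mathbb Z^p\times\mathbb R^{n-p}}$ with $h_0$ closed and convex with bounded domain, one may take $k=2^p$.*

Three comments are in order. First, each piece of $S_j/j$ is an average of linearizations, so the model is a maximum of one-cut models, as in [18]. Second, for $k=1$ the measure $\mu_j$ is a point mass, and (6) is the subproblem of regularized dual averaging [24]. Third, in the mixed-integer case the numbers of continuous variables and of feasible integer points do not appear in (11).

The proof uses two lemmas. The first shows that (6) selects at most $k$ points and that cuts can be aggregated, as in deterministic bundle methods [15].

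**Lemma 3.2.** *Suppose that $k(h)\le k$ and that $S_{j-1}$ is a maximum of finitely many affine functions. Then $\mu_j$ is supported on at most $k$ points of $\operatorname{dom}h$, and the function $S_{j-1}^-$ required by Algorithm 2 exists.*

*Proof.* The function $\psi=(S_{j-1}+\rho_{\mu_j}/\lambda)/j$ is strictly convex. By Lemma 2.1(b), $\min(\psi+h)=V_j/j$ and $\mu_j$ is carried by the minimizers.

Take cuts $a_1,\dots,a_k$ as in (10). At each minimizer $x$, some $a_i(x)$ equals $\psi(x)$. A cut touches a strictly convex function at most once, so there are at most $k$ minimizers.

Write $S_{j-1}=\max_lb_l$ with each $b_l$ affine. For every $i$ we have $\max_l(b_l+\rho_{\mu_j}/\lambda-ja_i)\ge0$ on $\mathbb R^n$. The minimax theorem gives a convex combination $A_i$ of the $b_l$ with $A_i+\rho_{\mu_j}/\lambda\ge ja_i$. Then $S_{j-1}^-=\max_iA_i$ lies below $S_{j-1}$ and satisfies (7) by (10). ∎

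The second lemma is a form of the mixed-integer duality of [3]. It uses Doignon's theorem [10]: if finitely many convex sets in $\mathbb R^p$ have no common integer point, then some subfamily of at most $2^p$ of them has none.

**Lemma 3.3.** *The mixed-integer term of Theorem 3.1 satisfies $k(h)\le2^p$.*

*Proof.* We may assume $\min(\psi+h)=0$. Recall the sandwich theorem: if $g$ is proper and convex and $\psi+g\ge0$, then $\psi$ has a cut $a$ with $a+g\ge0$. This settles $p=0$.

For $p\ge1$, let $\Pi$ be the projection onto the first $p$ coordinates. Choose a box $Q\supseteq\Pi(\operatorname{dom}h_0)$ and put $Y=Q\cap\mathbb Z^p$. For $\tau>0$, the compact convex set $C_\tau=\Pi(\{\psi+h_0\le-\tau\})$ misses $Y$. Each $y\in Y$ thus lies in a closed halfspace $H_y$ disjoint from $C_\tau$.

Doignon's theorem, applied to the sets $Q\setminus H_y$, shows that $Y$ is covered by at most $2^p$ subsets $Y_i$ whose convex hulls miss $C_\tau$. There are finitely many such covers and $C_\tau$ grows as $\tau\downarrow0$, so one cover works for every $\tau$.

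Hence $\psi+h_0\ge0$ on each convex set $\Pi^{-1}(\operatorname{conv}Y_i)$. The sandwich theorem gives a cut $a_i$ with $a_i+h_0\ge0$ on that set. These cuts satisfy (10). ∎

**Proof of Theorem 3.1.** By Lemma 3.2 and induction, the method is well defined and $S_j$ is a sum of two maxima of at most $k$ affine functions. Condition (8) holds with $\varepsilon=0$ because $f_{\mu_j}=f$ on $\operatorname{supp}\mu_j$. Since $J+2\le4+\frac12\log_2N$, Proposition 2.2 gives (11). The last assertion is Lemma 3.3. ∎

## 4 The Optimal Rate for an Arbitrary Composite Term

The cut number can be infinite, so we now use the numbers $k_\delta$. If (2) holds, then for $i\ne j$ and every cut $a$ of $\psi$,
$$(a+h)(y_i)+(a+h)(y_j)\le-2\delta.\tag{12}$$
Lipschitz continuity of $\psi$ also gives
$$0\le(\psi+h)(y_i)+(\psi+h)(y_j)\le M\|y_i-y_j\|-2\delta.\tag{13}$$
By (12), $k_\delta\le k(h)$. By (13), $k_\delta$ is finite and equals $1$ when $\delta>MD$. It is also nonincreasing in $\delta$, and consequently
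$$MD/\sqrt T\le\delta_T\le MD.\tag{14}$$

To describe the large-scale regime, add $d\ge0$ continuous variables and set
$$h_d(y,z):=h(y)+\iota_{\{\|z\|\le D\}}(z),\qquad(y,z)\in\mathbb R^n\times\mathbb R^d.$$
An *instance* is an oracle as in (A2) for which $F(\cdot,\xi)$ is $M(\xi)$-Lipschitz in $y$ and in $z$ separately, with $\mathbb E[M(\xi)^2]\le M^2$. Assumptions (A1)–(A3) then hold with $\sqrt2M$ and $\sqrt2D$. The case $d=0$ is problem (1).

Let $\mathcal E_T(h,d)$ be the infimum, over all methods making at most $T$ calls, of the worst-case expected optimality gap. A method knows $h,d,M,D$. It may randomize, query infeasible points and reuse samples.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $h$ satisfying (A1) and every $T\ge2$:*

*a) $\mathcal E_T(h,d)\le C\,\delta_T\log^2T$ for all $d\ge0$, and this is attained in one pass over the samples;*

*b) $\mathcal E_T(h,d)\ge\dfrac{\delta_T}{16(7+\log_2T)}$ for all $d\ge9T$.*

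Here are three examples.

- If $h$ is convex, then $k_\delta=1$ and $\delta_T=MD/\sqrt T$.
- Every mixed-integer term of Theorem 3.1 has $\delta_T\le MD\sqrt{2^p/T}$. For the centered binary cube $\{\pm\frac12\}^p$, with $D=\sqrt p/2$, the function $\psi(y)=M(\|y\|-D)$ shows that all vertices are $M/(8D)$-separated. In that case $\delta_T=MD\sqrt{2^p/T}$ for $T\ge4p^22^p$.
- Let $h$ be the indicator of the sphere of radius $D$, with $n\ge2$ fixed. Points are $\delta$-separated exactly when their pairwise midpoints have norm at most $D-\delta/M$. Thus $k_\delta\asymp(MD/\delta)^{(n-1)/2}$ and $\delta_T\asymp MD\,T^{-2/(n+3)}$.

### 4.1 The upper bound

The solution $\mu_j$ of (6) may now have infinite support. We replace it by a distribution on about $k_\delta$ points by merging feasible points. Let $\mathcal C$ denote the convex functions of $(y,z)$ that are $M$-Lipschitz in each block.

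**Lemma 4.2.** *Let $k=k_\delta$ and $u_0,\dots,u_k\in\operatorname{dom}h_d$. There are $x\in\operatorname{dom}h_d$ and a probability vector $w$ with all $w_i\le1/2$ such that*
$$(g+h_d)(x)\le\sum_iw_i(g+h_d)(u_i)+\delta\qquad\text{for all }g\in\mathcal C.\tag{15}$$

*Proof.* Write $u_i=(y_i,z_i)$ and let $W$ be the set of probability vectors with entries at most $1/2$. The function
$$\psi(y)=\min_{w\in W}\Big\{M\Big\|y-\sum_iw_iy_i\Big\|-\sum_iw_ih(y_i)\Big\}-\delta$$
is convex and $M$-Lipschitz, and it satisfies the midpoint inequalities in (2). Since $k+1$ points cannot be $\delta$-separated, $(\psi+h)(y)<0$ for some $y$. Take $w$ attaining the minimum at this $y$, and set $x=(y,\sum_iw_iz_i)$. Lipschitz continuity in $y$ and Jensen's inequality give (15). ∎

Each merge costs $\delta$ per unit of mass. We bound the total cost by charging it to a decrease in entropy.

**Lemma 4.3.** *Let $\delta\ge MD/\sqrt T$ and suppose that*
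$$K:=k_\delta(\lfloor48\log T\rfloor+1)+1\le T.$$
*For every probability measure $\mu$ with $\mu[h_d]<\infty$, there is a distribution $\nu$ on at most $K$ points of $\operatorname{dom}h_d$ such that, for every instance,*
$$\nu[f+h_d]\le\mu[f_\nu+h_d]+(12+30\log T)\delta.\tag{16}$$

*Proof.* *Step 1: reduction to $m=T^3$ points.* Let $\hat\mu$ be the empirical measure of $m$ independent draws from $\mu$. Let $\Delta\ge0$ be the supremum of $\hat\mu[G]-\mu[G]$ over maxima $G$ of at most $K$ affine functions with slopes of norm at most $1$. Lemma A.2 gives $\mathbb E\Delta\le4\sqrt2KD/\sqrt m$. Also $\mathbb E\,\hat\mu[h_d]=\mu[h_d]$. We can therefore fix a realization with
$$\sqrt2M\Delta+\hat\mu[h_d]-\mu[h_d]\le8KMD/\sqrt m\le8\delta.$$
If $\nu$ has at most $K$ atoms, then $f_\nu$ is an expectation of maxima of at most $K$ affine functions with slopes of norm at most $\sqrt2M(\xi)$. Hence, for every such $\nu$,
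$$\hat\mu[f_\nu+h_d]\le\mu[f_\nu+h_d]+8\delta.\tag{17}$$

*Step 2: merging.* Consider points $u_1,\dots,u_m$ in the closure of $\operatorname{dom}h_d$ and a probability vector $\pi$. With the convention $0\cdot\infty=0$, define
$$e(u,\pi)=\sup_{g\in\mathcal C}\Big\{\sum_i\pi_i(g+h_d)(u_i)-\hat\mu[g+h_d]\Big\},\qquad H(\pi)=-\sum_i\pi_i\log\pi_i.$$
The function $e+10\delta H$ is lower semicontinuous on a compact set. Let $(u,\pi)$ minimize it. Comparison with $\hat\mu$ gives
$$e(u,\pi)\le10\delta\log m=30\delta\log T.\tag{18}$$
In particular, every point of positive weight lies in $\operatorname{dom}h_d$.

We claim that no $k_\delta+1$ positive weights lie within a factor $e^{1/12}$ of each other. Suppose that they do, and apply Lemma 4.2 to the corresponding points. Let $\beta=\min_{i:w_i>0}\pi_i/w_i$, attained at $i_0$, and put $\omega=w_{i_0}\le1/2$. Remove mass $\beta w_i$ from each of these points. This empties $u_{i_0}$, which we replace by $x$ with mass $\beta$. By (15), $e$ increases by at most $\beta\delta$.

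By concavity, removing mass $t$ from weight $\pi_i$ changes its entropy term by at most $t(\log\pi_i+1)$. For $i_0$ the change is exactly $t\log\pi_{i_0}$. Since $\pi_{i_0}=\beta\omega$, the total change in $H$ is at most
$$\beta\big(\log(e^{1/12}\pi_{i_0})+1-\omega-\log\beta\big)=\beta\big(\tfrac1{12}+\log\omega+1-\omega\big)\le\beta\big(\tfrac7{12}-\log2\big)<-\frac\beta{10}.$$
Thus $e+10\delta H$ decreases strictly, a contradiction. The claim follows.

*Step 3: small weights.* The interval $[T^{-4},1]$ is covered by $\lfloor48\log T\rfloor+1$ intervals of ratio $e^{1/12}$. By the claim, at most $K-1$ weights lie in it. The remaining weights have total mass at most $1/T$. Move that mass to a minimizer of $h_d$ and call the resulting distribution $\nu$.

Every $g\in\mathcal C$ varies by at most $4MD$ on $\operatorname{dom}h_d$, and $4MD/T\le4\delta$. So (18) yields
$$\nu[g+h_d]\le\hat\mu[g+h_d]+(4+30\log T)\delta.$$
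Take $g=f_\nu\in\mathcal C$, note that $\nu[f_\nu]=\nu[f]$, and apply (17). ∎

**Proof of Theorem 4.1(a).** Let $\delta=2\delta_T$, so that $k_\delta\le T\delta^2/(MD)^2$. The number $K$ of Lemma 4.3 satisfies $K\le51k_\delta\log T$, and hence
$$MD\sqrt{K/T}\le\delta\sqrt{51\log T}.\tag{19}$$
If $K>T$, output a minimizer of $h_d$. Its gap is at most $4MD\le4\delta\sqrt{51\log T}$.

Otherwise run D-CP with the constants $\sqrt2M,\sqrt2D$ and with $N=\lfloor T/K\rfloor\ge T/(2K)$. Take $S_{j-1}^-=S_{j-1}$ and obtain $\nu_j$ from $\mu_j$ by Lemma 4.3, which applies by (14). This uses at most $T$ calls. By Proposition 2.2 and (19), the expected gap is at most
$$4(J+2)\,\delta\sqrt{51(1+\log T)\log T}+(12+30\log T)\delta=\mathcal O(\delta_T\log^2T).\qquad∎$$

### 4.2 The lower bound

Separated points need not be close to optimal for $\psi+h$. The next lemma replaces them by points that are exactly optimal and still have a margin. It is a quantitative counterpart of the facet-pushing argument for Helly numbers [14].

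**Lemma 4.4.** *Let $0<\delta\le MD$ and $1\le k\le k_\delta$. Put*
$$R=\lceil2\log_2(4MD/\delta)\rceil,\qquad\eta=\frac{\delta}{4R}.$$
*There are convex $M$-Lipschitz functions $g_1,\dots,g_k$ on $\mathbb R^n$, a set $I\subseteq\{1,\dots,k\}$ with $|I|\ge k/2$, and points $x_i$, $i\in I$, such that*
$$\max_jg_j+h\ge0,\qquad(g_i+h)(x_i)=0,\qquad(g_j+h)(x_i)\le-\eta\quad(j\ne i).\tag{20}$$

*Proof.* If $k=1$, take $g_1\equiv-\min h$ and let $x_1$ minimize $h$. Now let $k\ge2$, and let $\psi,y_1,\dots,y_k$ satisfy (2).

*Step 1: splitting $\psi$.* Let $\mathcal A_0$ be the set of cuts $a$ of $\psi$ with $(a+h)(y_j)\le-\delta$ for all $j$. For $i\ge1$, let $\mathcal A_i$ be the set of cuts for which this holds for all $j\ne i$. By (12), every cut lies in some $\mathcal A_i$. By (13), $a-2MD\in\mathcal A_0$ for every cut $a$. The functions $\psi_i=\sup_{a\in\mathcal A_i}a$ are therefore convex and $M$-Lipschitz, and
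$$\psi-2MD\le\psi_0\le\psi_i\le\psi=\max_{j\ge1}\psi_j.\tag{21}$$
We also have
$$\min\{\psi_i,\psi_j\}=\psi_0\qquad(1\le i<j\le k).\tag{22}$$
To see this, take $a\in\mathcal A_i\setminus\mathcal A_0$ and $b\in\mathcal A_j\setminus\mathcal A_0$. Some convex combination $c$ of $a$ and $b$ has $(c+h)(y_i)=-\delta$. By (12), $(c+h)(y_j)\le-\delta$. At the other points, both $a$ and $b$ satisfy the bound. Thus $c\in\mathcal A_0$ and $\psi_0\ge c\ge\min\{a,b\}$. The inequality $\psi_0\ge\min\{a,b\}$ is trivial if $a$ or $b$ lies in $\mathcal A_0$, so (22) follows.

*Step 2: shrinking each part.* Define the compact sets
$$X_i=\{x:(\psi_0+h)(x)\le-\delta/4,\ \psi_i(x)=\psi(x)\}.$$
We have $y_i\in X_i$, and $\delta/4\le\psi_i-\psi_0\le2MD$ on $X_i$. For $t\in[\delta/4,\delta/2]$, let
$$\alpha_i(t)=\max_{x\in X_i}\frac{-t-(\psi_0+h)(x)}{(\psi_i-\psi_0)(x)}.\tag{23}$$
The maximum is attained by upper semicontinuity. The function $\alpha_i$ is nonincreasing. It is at most $1$ because $\psi+h\ge0$, and taking $x=y_i$ shows that it is at least $\delta/(4MD)$.

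Put $t_r=\delta/4+r\eta$ for $r=0,\dots,R$. For each $i$, the inequality $\alpha_i(t_{r-1})>2\alpha_i(t_r)$ holds for at most $\log_2(4MD/\delta)\le R/2$ values of $r$. By averaging, there are $t=t_r$ with $r\ge1$ and a set $I$ with $|I|\ge k/2$ such that
$$\alpha_i(t-\eta)\le2\alpha_i(t)\qquad(i\in I).\tag{24}$$
For $i=1,\dots,k$, define the convex $M$-Lipschitz function
$$g_i=(1-\alpha_i(t))\psi_0+\alpha_i(t)\psi_i+t.$$

*Step 3: verification.* If $(\psi_0+h)(x)\ge-t$, then $(g_i+h)(x)\ge0$ for every $i$. Otherwise $x$ lies in some $X_i$, and (23) gives $(g_i+h)(x)\ge0$. This proves the first relation in (20).

For $i\in I$, let $x_i$ attain (23). Then $(g_i+h)(x_i)=0$. Put $v=(\psi_i-\psi_0)(x_i)>0$. Testing (23) at level $t-\eta$ with $x_i$ gives $\alpha_i(t-\eta)\ge\alpha_i(t)+\eta/v$. With (24), this implies $\alpha_i(t)v\ge\eta$. For $j\ne i$, (22) gives $\psi_j(x_i)=\psi_0(x_i)$, so
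$$(g_j+h)(x_i)=(\psi_0+h)(x_i)+t=-\alpha_i(t)v\le-\eta.\qquad∎$$

We next attach an independent continuous problem to each $x_i$, as is done for integer fibers in [4]. The argument that exposes signs one at a time follows [8].

**Proof of Theorem 4.1(b).** Let $\delta=\delta_T/2$ and $k=\lceil T\delta^2/(MD)^2\rceil$. By (3) and (14), $k\le k_\delta$ and $k\le T$. Apply Lemma 4.4. By (14), $6\le R\le7+\log_2T$.

Set $b=\lceil8T/|I|\rceil$. Then $|I|b\le9T\le d$ and $b\le17T/k$, so
$$MD/\sqrt b\ge\delta/\sqrt{17}\ge\eta.\tag{25}$$
Label $|I|b$ coordinates of $z$ as $z_{il}$, with $i\in I$ and $1\le l\le b$.

*The instances.* Draw uniform signs $\theta_{il}$ and a uniform index $i_*\in I$, all independently. Define
$$f^0(y,z)=\max\Big\{\max_{i\in I,\,l\le b}\big(g_i(y)+M\theta_{il}z_{il}\big),\ \max_{i\le k}g_i(y)\Big\}.$$
Call the last $k$ pieces *floors*. Let $f$ be obtained from $f^0$ by deleting floor $i_*$, and take $F(\cdot,\xi)=f$. This is a valid instance.

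By (20), $f^0+h_d\ge0$. Now take $y=x_{i_*}$, set $z_{i_*l}=-\theta_{i_*l}D/\sqrt b$, and set the other coordinates to zero. Then (20) and (25) give
$$\min(f+h_d)\le-\eta.\tag{26}$$

*The oracle.* Order all potential pieces $g_i(y)\pm Mz_{il}$ and the floors, with the floors last. Fix a subgradient selection for each piece. For either $f^0$ or $f$, the oracle reports the value and subgradient of the first maximizing piece that is present. The two oracles agree at a point unless the oracle for $f^0$ selects floor $i_*$ there.

*Counting exposed signs.* Fix the internal randomness of a method and run it on $f^0$. Count its output as query $T+1$. At each query, scan the potential pieces and the floors by decreasing value, breaking ties by the fixed order. Expose $\theta_{il}$ when one of its two potential pieces is first met, and stop at the first piece that is present.

The answers depend only on exposed signs. Each newly exposed sign therefore stops the scan with conditional probability $1/2$. The expected total number of exposed signs is at most $2(T+1)\le4T$.

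Suppose a scan stops at floor $i\in I$. For every $l$, one of the pieces $g_i(y)\pm Mz_{il}$ is at least $g_i(y)$ and was met earlier. All $b$ signs of block $i$ have thus been exposed. The expected number of distinct floors in $I$ that are ever selected is consequently at most $4T/b\le|I|/2$.

The run on $f^0$ is independent of $i_*$, so with probability at least $1/2$ floor $i_*$ is never selected. On that event the run on $f$ is identical, and its output $\hat x$ satisfies $(f+h_d)(\hat x)=(f^0+h_d)(\hat x)\ge0$. By (26), the expected gap, averaged over the instances, is at least
$$\frac\eta2=\frac{\delta_T}{16R}\ge\frac{\delta_T}{16(7+\log_2T)}.\qquad∎$$

Linear dependence on $k_\delta$ is necessary even without added variables. Suppose $k=k_\delta\ge2(T+1)$, and compare $\psi=\max_{j\ge1}\psi_j$ from (21) with $f=\max_{j\ge1,\,j\ne i_*}\psi_j$, where $i_*$ is uniform. A run on $\psi$ selects at most $T+1$ of the pieces, while $(f+h)(y_{i_*})\le-\delta$. The same comparison of runs gives $\mathcal E_T(h,0)\ge\delta/2$.

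## 5 Proof of Proposition 2.2

The main step is a stability inequality. It does not involve the dimension, because Gaussian smoothing at scale $r$ changes a maximum of $K$ cuts by only $\mathcal O(r\sqrt{\log K})$.

**Lemma 5.1.** *Let $G$ be a maximum of at most $K$ affine functions whose slopes have norm at most $L$. For all $\mu,\mu'\in\mathcal P$,*
$$\mu[G]-\mu'[G]\le\frac{\mathcal D(\mu',\mu)}\lambda+E(L),\qquad E(L):=\lambda J(J+1)\Lambda L^2+r_1L\sqrt{2\Lambda}.\tag{27}$$

*Proof.* Write $\mathrm{KL}_i=\mathrm{KL}(\mu'*\gamma_{r_i}\|\mu*\gamma_{r_i})$. If $s_l$ are the slopes of $G$, then $G(u+r\zeta)\le G(u)+r\max_l\langle s_l,\zeta\rangle$. Jensen's inequality and Lemma A.1(a) give
$$0\le P_rG-G\le rL\sqrt{2\log K}.\tag{28}$$
Since $r_{i+1}^2=r_i^2+3r_i^2$, we have the telescoping identity
$$G=(G-P_{r_1}G)+\sum_{i=1}^{J-1}P_{r_i}\big(G-P_{\sqrt3r_i}G\big)+P_{r_J}G.$$
We bound the contribution of each term to $\mu[G]-\mu'[G]$.

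By (28), the first term contributes at most $r_1L\sqrt{2\Lambda}$.

The function $G-P_{\sqrt3r_i}G$ ranges in an interval of length $r_iL\sqrt{6\log K}$. By Lemma A.1(b), the $i$-th term of the sum contributes at most $r_iL\sqrt{3\,\mathrm{KL}_i\log K}$.

For the last term, let $U\sim\mu$ be independent of $\zeta$ and put $Z=G(U+D\zeta)$. The conditional mean $P_DG(U)$ ranges in an interval of length $2LD$. Apply the Gaussian part of Lemma A.1(c) given $U$, and then the bounded part. This gives $\mathbb E\,e^{t(Z-\mathbb EZ)}\le e^{t^2L^2D^2}$ for all real $t$. By Lemma A.1(d) and $r_J=D$, the last term contributes at most $2r_JL\sqrt{\mathrm{KL}_J}$.

Each of these last $J$ contributions is thus at most
$$2r_iL\sqrt{\Lambda\,\mathrm{KL}_i}\le\frac{r_i^2\,\mathrm{KL}_i}{\lambda(J+1)}+\lambda(J+1)\Lambda L^2.$$
Summation proves (27). ∎

**Proof of Proposition 2.2.** The first inequality in (9) was noted in Section 2.3. Put $E_j=E(M(\xi_j))$ and take $\mu'\in\mathcal P$ with $\mu'[h]<\infty$. Integrate (7) against $\mu'$, then use (5) and Lemma 5.1:
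$$\mu'[S_j+jh]+\frac{\mathcal R(\mu')}\lambda\ \ge\ V_j+\mu'[G_j]+\frac{\mathcal D(\mu',\mu_j)}\lambda\ \ge\ V_j+\mu_j[G_j]-E_j.\tag{29}$$
For $j<N$, the choice $\mu'=\mu_{j+1}$ gives
$$V_{j+1}-\mu_{j+1}[h]\ge V_j+\mu_j[G_j]-E_j.$$
For $j=N$, choose the point mass at a minimizer of $S_N+Nh$. The left side of (29) is then at most $N\underline\phi+D^2/(2\lambda)$. Adding these inequalities and using $V_1\ge\mu_1[h]$ yields
$$\sum_{j=1}^N\mu_j[G_j+h]\le N\underline\phi+\frac{D^2}{2\lambda}+\sum_{j=1}^NE_j.\tag{30}$$

Both $\mu_j$ and $\nu_j$ are chosen before $\xi_j$ is drawn. Hence, by (8),
$$\mathbb E\,\mu_j[G_j+h]=\mathbb E\,\mu_j[f_{\nu_j}+h]\ge\mathbb E\,\nu_j[\phi]-\varepsilon.$$
Take expectations in (30), divide by $N$, and use (A3):
$$\mathbb E[\phi(\bar x)-\underline\phi]\le\frac{D^2}{2\lambda N}+\lambda J(J+1)\Lambda M^2+r_1M\sqrt{2\Lambda}+\varepsilon.$$
By (4), the first two terms sum to $MD\sqrt{2\Lambda J(J+1)/N}$, and $r_1\le D/\sqrt N$. This proves (9). ∎

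## 6 Concluding Remarks

The composite term determines how many cuts an SA model needs, and that number determines the oracle complexity. Convex terms are the case of one cut, which explains why additional cuts cannot improve the worst-case rate in the setting of [18]. For nonconvex terms, multi-cut models allow global optimization in one pass, at the rate $\delta_T$ of (3).

Several questions remain. First, our methods evaluate a sample at several points before discarding it. We do not know whether the same dimension-free rate is attainable for every $h$ with one call per sample, as in [18]. Second, we have neither bounded the cost of the subproblems nor tested the methods numerically. Subproblem (6) is convex in $\mu$, but its linearization requires minimizing a convex function plus $h$. Third, the bounds in Theorem 4.1 differ by logarithmic factors, and the matching lower bound uses added continuous variables. Without them, the upper bound need not be tight for a given $h$.

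## Appendix A. Technical Results

The four statements of the first lemma are classical; see [7, Chapters 2, 4 and 5].

**Lemma A.1.** *Let $\zeta$ be standard Gaussian and let $P,Q$ be probability measures.*

*a) If $\|s_1\|,\dots,\|s_K\|\le L$, then $\mathbb E\max_l\langle s_l,\zeta\rangle\le L\sqrt{2\log K}$.*

*b) If $g$ ranges in an interval of length $c$, then $|P[g]-Q[g]|\le c\sqrt{\mathrm{KL}(Q\|P)/2}$.*

*c) If $Z$ is a $c$-Lipschitz function of $\zeta$, or if $Z$ ranges in an interval of length $2c$, then $\mathbb E\,e^{t(Z-\mathbb EZ)}\le e^{t^2c^2/2}$ for all real $t$.*

*d) If $P[e^{t(g-P[g])}]\le e^{t^2v/2}$ for all real $t$, then $|P[g]-Q[g]|\le\sqrt{2v\,\mathrm{KL}(Q\|P)}$.*

**Lemma A.2.** *Let $\mu$ be a probability measure on the ball of radius $r$ about the origin, and let $\hat\mu$ be the empirical measure of $m$ independent draws from it. Then*
$$\mathbb E\sup_G\big(\hat\mu[G]-\mu[G]\big)\le\frac{4Kr}{\sqrt m},$$
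*where $G$ ranges over maxima of at most $K$ affine functions with slopes of norm at most $1$.*

*Proof.* Subtracting a constant, we may assume $G(0)=0$. A piece with intercept below $-2r$ is never active on the ball, so all intercepts may be taken in $[-2r,0]$. The class of such affine functions has Rademacher complexity at most $r/\sqrt m+r/\sqrt m$, where the two terms come from the slope and the intercept. The Rademacher complexity of maxima over $K$ classes is at most the sum of their complexities [20, Lemma 9.1]. Symmetrization contributes a further factor of $2$. ∎
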